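# Making Block Updates Faster than Conjugate Gradient: Marching, Overlapping Blocks, and Small Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent (BCD) methods can exploit sparsity by updating huge blocks whose subproblems are cheap. We ask whether such updates can improve on the $O(n\sqrt\kappa\log(1/\epsilon))$ operations that conjugate gradient spends on a sparse quadratic with $n$ variables and condition number $\kappa$. We show that in exact arithmetic they can, on every class of graphs with strongly sublinear separators and for arbitrary positive-definite matrices. If the $m$-vertex subgraphs of the dependency graph have separators of size $O(m^\gamma)$ with $\gamma<1$, and $\kappa\le n^{1/\gamma}$, then $n^{1+o(1)}\kappa^{\gamma/2}\log(1/\epsilon)$ operations suffice. On three-dimensional meshes this replaces $\kappa^{1/2}$ by $\kappa^{1/3}$. We (i) give linear-time approximate updates for blocks that are far from being forests; (ii) select overlapping blocks that leave few slowly converging directions; and (iii) remove these directions recursively. The first step needs very high precision, so our bounds concern arithmetic operations rather than bit operations.

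**Keywords:** block coordinate descent, conjugate gradient, graph separators, preconditioning, arithmetic complexity

## 1 Introduction

Block coordinate descent is a standard way to exploit structure in large optimization problems. A basic case is a quadratic with sparse dependencies between variables, as in Gaussian Markov random fields, label propagation, and discretized differential equations. The same problem arises in each Newton step on a graph-structured objective.

Nutini, Laradji and Schmidt (2022) observed that a block inducing a forest can be updated exactly in linear time, however large it is. They found large gains in experiments, and suggested that blocks of higher treewidth should make still more progress. This leaves open how much structured blocks can reduce the *total* cost of a solve.

The natural benchmark is conjugate gradient (CG), which uses $O(n\sqrt\kappa\log(1/\epsilon))$ operations (Hestenes and Stiefel, 1952). In high dimension, its dependence on $\kappa$ is optimal among methods that only multiply by the matrix (Nemirovsky, 1992). Two main approaches can do better:

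1. **Restricting the entries.** Nearly-linear solvers exist for diagonally dominant matrices (Spielman and Teng, 2014). There are also specialized solvers for trusses (Daitch and Spielman, 2007; Kyng et al., 2018). These do not cover general positive-definite matrices.
2. **Eliminating along separators.** With separators of size $O(m^\gamma)$ and $\gamma>1/2$, nested dissection takes $O(n^{3\gamma})$ operations and produces a factor with $O(n^{2\gamma})$ entries (Lipton et al., 1979). On a three-dimensional grid with $\kappa=n^{2/3}$, just writing down the factor costs as much as CG.

For moderately conditioned general matrices, we know of no earlier polynomial improvement over CG, even on a three-dimensional grid. We obtain one for every $\gamma<1$:

- In Section 3 we show that a small perturbation allows a banded block to be updated in time linear in its number of non-zeros, plus one small dense solve.
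- In Section 4 we use this to beat CG deterministically on lattices of any dimension.
- In Section 5 we turn to arbitrary graphs with small separators. We construct logarithmically many blocks that make fast progress in all but a few directions.
- In Section 6 we remove these directions and prove the main result, Theorem 9.

Related work is discussed where it is used. The table lists the resulting costs, omitting the factor $\log(1/\epsilon)$.

| Dependency graph | Operations | Range | Source |
|---|---|---|---|
| Any sparse graph | $O(n\kappa^{1/2})$ | all $\kappa$ | CG |
| $d$-dimensional lattice | $O(n\kappa^{1/2-1/(2d)})$ | $\kappa\le n^{d/(d-1)}$ | Theorem 4 |
| Separators $O(m^\gamma)$ | $n^{1+o(1)}\kappa^{\gamma/2}$ | $\kappa\le n^{1/\gamma}$ | Theorem 9 |
| Well-shaped 3D mesh | $n^{1+o(1)}\kappa^{1/3}$ | $\kappa\le n^{3/2}$ | Theorem 9 |
| $1/2\le\gamma<2/3$, no marching | $n^{1+o(1)}\kappa^{(3\gamma-1)/2}$ | all $\kappa$ | Corollary 10 |

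We count exact additions, subtractions, multiplications, divisions and comparisons. We never round numerical data or extract their digits. The updates of Section 3 create extremely large intermediate values, and **we do not claim an improvement in bit complexity**. The block selection theorem (Theorem 7) and Corollary 10 do not use these updates.

## 2 Block Updates for Sparse Quadratics

### 2.1 Problems of Interest

We minimize $\frac12x^TAx-c^Tx$ over $\mathbb R^n$, where $A$ is scaled so that $\kappa^{-1}I\preceq A\preceq I$ for a known $\kappa$. For $\epsilon\le 1/2$, an *$\epsilon$-solution* satisfies $\|x-x^*\|_A\le\epsilon\|x^*\|_A$, where $x^*=A^{-1}c$. The dependency graph $G$ joins $i\ne j$ when $A_{ij}\ne0$.

Fix $\gamma\in(0,1)$ and a constant $C_0$. We call $G$ *$\gamma$-separable* if, in each $m$-vertex subgraph, deleting some set of at most $C_0m^\gamma$ vertices leaves components of size at most $2m/3$. Each $m$-vertex subgraph then has $O(m)$ edges (Lipton et al., 1979). It also has treewidth $O(m^\gamma)$, by recursive separation. Well-shaped meshes in $\mathbb R^d$, including highly graded ones, have $\gamma=1-1/d$ (Miller et al., 1998). Hidden constants, including those in exponents, may depend on $\gamma$ and $C_0$.

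### 2.2 Combining Block Updates

Let $U_b$ contain the columns of the identity indexed by a block $b$. An exact update of $b$ multiplies the error by $I-P_b$, where
$$P_b=U_bA_{bb}^{-1}U_b^TA$$
is the $A$-orthogonal projection onto vectors supported on $b$. Adding the updates of $J$ blocks, all computed at the same point, applies the matrix $M=\sum_bU_bA_{bb}^{-1}U_b^T$ to the negative gradient. The eigenvalues of $MA=\sum_bP_b$ lie in $[0,J]$.

This is the additive Schwarz method (Toselli and Widlund, 2005), and we accelerate it with CG. If $W$ is positive definite and the eigenvalues of $WA$ are within a factor $\beta$ of each other, preconditioned CG finds an $\epsilon$-solution in $O(\sqrt\beta\log(1/\epsilon))$ iterations. Each iteration uses one product with each of $A$ and $W$.

### 2.3 Limits of Existing Updates

Forests alone do not improve the exponent. Take a shifted Laplacian on a large box in $\mathbb Z^d$, with $d\ge2$. An induced forest has adjacency eigenvalues at most $2\sqrt{2d-1}<2d$. Thus $\|A_{bb}^{-1}\|=O(1)$, and $J$ forests leave a condition number of $\Omega(\kappa/J)$.

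Overlapping cubes of side $k$ do save a factor $k$ in iterations (Lemma 3). However, in three dimensions the Cholesky factor of such a cube has order $k$ entries per variable, which cancels the saving. In higher dimensions there is a net loss. We therefore need a cheaper update.

## 3 Marching for Huge-Block Updates

Marching methods for elliptic equations guess the solution on one boundary, propagate it through the equations, and then correct the guess (Bank and Rose, 1977; Roache, 1978). They require an invertible coupling between successive layers. We supply this coupling artificially, by a perturbation in the spirit of approximate algebraic algorithms (Bini et al., 1979).

### 3.1 Solving Perturbed Systems

An $N\times N$ matrix $R$ has *width* $w$ if $R_{ij}=0$ whenever $j-i\ge w$. Entries below the diagonal are unrestricted. Let $E$ have ones in the positions $(i,i+w)$ and zeros elsewhere, so $\|E\|\le1$.

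**Lemma 1.** *Let $R$ have width $w$ and $z\ge N$ non-zeros. Suppose that $\delta\neq0$ and $R+\delta E$ is invertible. After $O(zw+w^3)$ operations, we can apply $(R+\delta E)^{-1}$ or its transpose to any vector in $O(z+w^2)$ operations.*

**Proof.** If $N\le w$, invert directly. Otherwise split off the first $w$ columns and the last $w$ rows:
$$R+\delta E=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix}.$$
The square matrix $R_{12}$ is lower triangular with diagonal $\delta$, so a solve with it costs $O(z)$. The $w\times w$ Schur complement $S=R_{21}-R_{22}R_{12}^{-1}R_{11}$ is invertible. We form it column by column in $O(zw)$ operations and invert it in $O(w^3)$. For a right-hand side $(c_1,c_2)$ the solution is
$$x_1=S^{-1}(c_2-R_{22}R_{12}^{-1}c_1),\qquad x_2=R_{12}^{-1}(c_1-R_{11}x_1).$$
These formulas and their transposes cost $O(z+w^2)$. ∎

The cost $w^2$ is paid once, even when $R$ has many components. Suppose that $R$ is block diagonal with $w\times w$ blocks $A_1,\dots,A_h$. The perturbed equations are $A_ix_i+\delta x_{i+1}=c_i$ with $x_{h+1}=0$, and $S$ is a multiple of $A_h\cdots A_1$. One inverse thus serves every component, as in Montgomery's (1987) simultaneous inversion of scalars. For comparison, the representation of Eberly et al. (2006, 2007) costs about $w^{3/2}$ for each sparse component.

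### 3.2 Nested Solves

We will also apply Lemma 1 to computations with solves nested inside them. A *representation* of a matrix $W$ is an identity $W=C_{\rm out}R^{-1}C_{\rm in}$, where $C_{\rm out}$ and $C_{\rm in}^T$ select coordinates. Its *size* and *width* are the number of non-zeros and the width of $R$.

**Lemma 2.**

*(a) Suppose that $W$ is applied by a fixed sequence of $z_0$ scalar steps and calls to represented matrices. A scalar step reads an input or forms a linear combination of two earlier values. Then $W$ has a representation whose width is the largest width called, or one if there are no calls. Its size is $O(z_0+z_1)$, where $z_1$ is the total size of all calls.*

*(b) If an invertible $s\times s$ matrix has a representation of size $z$ and width $w$, then its inverse has one of size $z+2s$ and width $w+s$.*

**Proof.** For (a), introduce an unknown and an equation for each scalar step. For each call, append a copy of its system, moving its inputs to the left-hand side. In order of execution the resulting matrix is block lower triangular. Its diagonal blocks are ones and the matrices of the calls.

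For (b), let $S=C_{\rm out}R^{-1}C_{\rm in}$ and consider
$$\begin{pmatrix}-C_{\rm in}&R\\0&C_{\rm out}\end{pmatrix}\begin{pmatrix}y\\v\end{pmatrix}=\begin{pmatrix}0\\c\end{pmatrix}.$$
Eliminating $v$ gives $Sy=c$, so this matrix is invertible and represents $S^{-1}$. The entries of $R$ have moved $s$ columns to the right. All other entries lie fewer than $s$ places above the diagonal. ∎

## 4 Lattice-Structured Problems

Fix $d\ge2$ and $q\ge1$. Suppose that variable $i$ has a given location $y(i)\in\{1,\dots,n\}^d$, with at most $q$ variables per location. Suppose also that $A_{ij}=0$ unless $\|y(i)-y(j)\|_\infty\le1$. This allows domains of any shape and, after coarsening, any stencil of bounded radius.

For an even $k\ge2$ and each $e\in\{0,1\}^d$, define the block
$$b_e=\{i: y_\nu(i)\not\equiv e_\nu k/2 \pmod k\text{ for }\nu=1,\dots,d\}.$$
It is a union of mutually non-adjacent cubes of side $k-1$.

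Overlap is known to accelerate Schwarz methods for general positive-definite matrices (Shin et al., 2020). The bound we need follows from the IMS localization formula (Simon, 1983).

**Lemma 3.** *The eigenvalues of $\sum_eP_{b_e}$ lie in $[1/\beta,2^d]$, where $\beta=1+d\pi^2\kappa/k^2$.*

**Proof.** Let $X_{\nu,0}$ and $X_{\nu,1}$ be diagonal with entries $\sin(\pi y_\nu(i)/k)$ and $\cos(\pi y_\nu(i)/k)$. If $0\preceq Y\preceq I$ has the lattice sparsity pattern, then
$$\Phi_\nu(Y):=X_{\nu,0}YX_{\nu,0}+X_{\nu,1}YX_{\nu,1}=\cos(\pi/k)\,Y+(1-\cos(\pi/k))\,Y_\nu .$$
Here $Y_\nu$ is the block-diagonal part of $Y$ that keeps entries with $y_\nu(i)=y_\nu(j)$. Thus $\Phi_\nu(Y)$ satisfies the same assumptions as $Y$, and $\Phi_\nu(Y)\preceq Y+\frac{\pi^2}{2k^2}I$.

Put $X_e=\prod_\nu X_{\nu,e_\nu}$. Applying each $\Phi_\nu$ twice to $A$ gives
$$\sum_eX_e^2AX_e^2\preceq\sum_{e,e'}X_eX_{e'}AX_eX_{e'}\preceq\beta A .$$
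The vectors $X_e^2x$ sum to $x$, and $X_e^2x$ is supported on $b_e$. Hence
$$\|x\|_A^2=\sum_e\langle P_{b_e}x,X_e^2x\rangle_A\le\Big(\sum_e\|P_{b_e}x\|_A^2\Big)^{1/2}\sqrt\beta\,\|x\|_A .$$
This proves the lower bound. The upper bound is the number of blocks. ∎

**Theorem 4.** *For a lattice-structured problem with $\kappa\le n^{d/(d-1)}$, a deterministic algorithm finds an $\epsilon$-solution in $O(n\kappa^{1/2-1/(2d)}\log(1/\epsilon))$ operations.*

**Proof.** Take $k=2\lceil\kappa^{1/(2d)}\rceil$. Radix sort each block by cube, and within each cube by first coordinate. Then $A_{bb}$ has width
$$w=2qk^{d-1}=O(\kappa^{1/2-1/(2d)})=O(\sqrt n).$$

Set $\delta=1/(4\kappa)$. Then $A_{bb}+\delta E=A_{bb}^{1/2}(I+F)A_{bb}^{1/2}$ with $\|F\|\le1/4$. The symmetric part of its inverse therefore lies between $\frac23A_{bb}^{-1}$ and $\frac43A_{bb}^{-1}$. Use these symmetric parts in place of the exact updates.

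By Lemma 1, the setup costs $O(nw)$ and each iteration costs $O(n)$. By Lemma 3, CG needs $O((1+\sqrt\kappa/k)\log(1/\epsilon))$ iterations. ∎

For $d=3$ and $\kappa=n^{2/3}$, this reduces $n^{4/3}$ to $n^{11/9}$.

## 5 Selecting Blocks on Separable Graphs

A separable graph may have very small diameter. Any block containing a ball of radius $k$ is then the whole graph, so Section 4 does not extend directly. We instead measure overlap in a metric that stretches congested vertices, and bound the number of directions in which this stretching hurts.

Fix integers $k\ge1$ and $p\ge2$ that are polynomially bounded in $n$. Let $H$ be a connected induced subgraph of a $\gamma$-separable $G$, with $m>p$ vertices. In this section $A$ denotes the principal submatrix on $H$, and
$$B=A+k^{-2}I,\qquad k^{-2}I\preceq B\preceq2I .$$
Put $J=\lceil\log_2(2n)\rceil$ and $\theta=1/(8k^2J)$. Let $\rho$ be the smallest even integer that is at least $8k\ln(1/\theta)$.

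### 5.1 Stretching Congested Vertices

Given integer vertex lengths $\ell(v)\ge1$, give the edge $uv$ length $\ell(u)+\ell(v)$. Call $v$ *heavy* if $\ell(v)>1$, and let $Y$ be the total length of the heavy vertices.

We use the following standard decomposition (Bartal, 1996; Miller et al., 2013). In time $m\log^{O(1)}n$, one can sample a partition into clusters of diameter at most $r=O(\rho\log n)$, such that any given ball of radius $3\rho$ lies in one cluster with probability at least $1/2$.

With probability at least $1/2$, among $J$ independent samples every such ball lies in a cluster of at least one partition. We check this by shortest-path computations and resample until it holds.

Our procedure lengthens congested vertices as in multiplicative-weights flow algorithms (Garg and Könemann, 2007). Start with all loads equal to zero.

1. Set $\ell(v)=2^{\lfloor\mathrm{load}(v)\rfloor}$ and compute $J$ partitions as above.
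2. If every cluster has at most $m/p$ vertices, stop.
3. Otherwise choose a root in a larger cluster, and grow a shortest-path tree on the ball of radius $r$ around it. For each tree vertex $v$, add $f(v)$ to its load, where $mf(v)$ is its number of descendants, including itself. Return to Step 1.

**Lemma 5.** *Step 3 is executed $T\le(p\log n)^{O(1)}k^{\gamma/(1-\gamma)}$ times, and at termination $Y\le4Tr$.*

**Proof.** Each tree has at least two vertices, so the vertex lengths on any path to its root sum to at most $r$. Therefore $\sum_v\ell(v)f(v)\le r$. Since $2^f-1\le f$ on $[0,1]$, each execution increases $\sum_v(2^{\mathrm{load}(v)}-1)$ by at most $2r$. A heavy vertex satisfies $\ell(v)\le2(2^{\mathrm{load}(v)}-1)$, which gives $Y\le4Tr$. The bound on $T$ is proved in Appendix A. ∎

Using the final lengths, let $X=\{v:\ell(v)>\rho\}$, so $|X|\le Y/\rho$. The *block* $b_j$ consists of the vertices outside $X$ whose ball of radius $2\rho$ lies in one cluster of partition $j$. Its *core* $b_j^\circ$ is defined in the same way with radius $3\rho$. These sets have three properties:

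- **(P1)** Each component of $b_j$ has at most $m/p$ vertices. Indeed, adjacent vertices of $b_j$ are within distance $2\rho$, so they share a cluster.
- **(P2)** The cores cover all vertices outside $X$.
- **(P3)** A vertex outside $X\cup b_j$ has distance greater than $\rho$ from $b_j^\circ$, by the triangle inequality.

Let $P_j$ be the $B$-orthogonal projection onto vectors supported on $b_j$.

### 5.2 Energy Decay across the Overlap

A vector whose residual is supported on a core need not decay across the overlap, because heavy vertices provide shortcuts. Requiring it to vanish at every heavy vertex could cost order $Y$ dimensions. We show that only $O(Y/\rho)$ dimensions are lost.

The argument adapts energy-decay estimates from elasticity (Toupin, 1965). Related low-rank bounds for elliptic operators appear in Bebendorf and Hackbusch (2003). Here we track a determinant, which allows different exceptional directions at each distance from the core.

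**Lemma 6.** *Let $V'\subseteq V(H)\setminus X$. Let $\mathcal H$ be the space of vectors $u$ supported on $V'$ with $(Bu)_v=0$ for all $v\in V'\setminus b_j^\circ$. Then $\mathcal H$ has a subspace of codimension at most $8Y/\rho$ on which*
$$\|(I-P_j)u\|_B^2\le\frac{\|u\|_B^2}{4J}.$$

**Proof.** If the core is empty, then $\mathcal H=\{0\}$. Otherwise let $\phi(v)$ be the distance in $H$ from $v$ to the core. Assign to $v\in V'$ the integer interval
$$I_v=[\phi(v)-\ell(v),\ \phi(v)+\ell(v)].$$
Adjacent vertices have intersecting intervals.

*Localizing the energy.* We can write $A_{V'V'}=\sum_aA_a$, where $A_a\succeq0$ is supported on the vertices whose intervals contain $a$. This is the chordal decomposition of Agler et al. (1988).

To obtain it, run Cholesky elimination in order of right endpoints. When a vertex with right endpoint $a$ is eliminated, the intervals of all its remaining neighbours contain $a$. Its rank-one term can therefore be assigned to $A_a$, and any fill again joins intersecting intervals.

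Define the positive-semidefinite forms
$$F_a(u,u)=\sum_{a'>a}u^TA_{a'}u+k^{-2}\sum_{v:\,\max I_v>a}u_v^2 .$$
They decrease with $a$ and are bounded above by $\|u\|_B^2$.

*Decay over two steps.* Fix $a\ge0$ and $u\in\mathcal H$. Let $u^+$ be the restriction of $u$ to vertices with $\min I_v>a$. Let $u^0$ be its restriction to vertices whose intervals contain both $a$ and $a+1$. The form $F_a$ involves no other vertices.

The support of $u^+$ avoids the core and the supports of all $A_{a'}$ with $a'\le a$. Thus $F_a(u,u^+)=\langle u,u^+\rangle_B=0$, and so $F_a(u,u)=F_a(u,u^0)$.

Let $h_a$ count the heavy vertices whose intervals contain $a$, and suppose that $u$ vanishes on them. Each vertex in the support of $u^0$ then has length one, so its right endpoint is $a+1$ or $a+2$. Writing $g=(F_a-F_{a+2})(u,u)$, we obtain $\|u^0\|^2\le k^2g$. Cauchy–Schwarz gives
$$F_a(u,u)=(F_a-F_{a+2})(u,u^0)\le\sqrt g\,\sqrt2\,\|u^0\|\le2kg .$$
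Hence, on a subspace of $\mathcal H$ of codimension at most $h_a$,
$$F_{a+2}\preceq\Big(1-\frac1{2k}\Big)F_a. \tag{1}$$

*Counting directions that do not decay.* Let $\mathcal U\subseteq\mathcal H$ be spanned by the generalized eigenvectors of $(F_\rho,B)$ on $\mathcal H$ with eigenvalue above $\theta$. Put $s=\dim\mathcal U$. On $\mathcal U$ the forms $F_0,\dots,F_\rho$ are positive definite, and $F_\rho\succeq\theta F_0$.

By (1) and the min-max principle, at least $s-h_a$ generalized eigenvalues of $(F_{a+2},F_a)$ on $\mathcal U$ are at most $1-1/(2k)$. The others are at most one. Multiplying over $a=0,2,\dots,\rho-2$ gives
$$\theta^s\le\frac{\det F_\rho|_{\mathcal U}}{\det F_0|_{\mathcal U}}\le\exp\Big(-\frac{s\rho/2-\sum_ah_a}{2k}\Big).$$
The interval $I_v$ contains at most $2\ell(v)$ even integers, so $\sum_ah_a\le2Y$. Since $2k\ln(1/\theta)\le\rho/4$, it follows that $s\le8Y/\rho$.

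Finally, let $u\in\mathcal H$ be $B$-orthogonal to $\mathcal U$, and let $u'$ be its restriction to $V'\setminus b_j$. By (P3), these vertices have $\max I_v>\rho$. Therefore
$$\|(I-P_j)u\|_B^2\le2\|u'\|^2\le2k^2F_\rho(u,u)\le2k^2\theta\|u\|_B^2=\frac{\|u\|_B^2}{4J}.\qquad∎$$

### 5.3 Number of Slow Directions

We now combine the blocks. Apart from logarithmic factors, the number of slow directions does not depend on the size of the graph.

**Theorem 7.** *There is an integer $D=(p\log n)^{O(1)}k^{\gamma/(1-\gamma)}$, with $D\ge p$, for which the following holds. From $H$ alone, in expected time $mD\log^{O(1)}n$, we can compute $J$ blocks whose components have at most $m/p$ vertices. For every positive-definite $A\preceq I$ supported on $H$, all but at most $D$ eigenvalues of $\sum_jP_j$ lie in $[1/4,J]$.*

**Proof.** The running time and component sizes follow from Lemma 5 and (P1).

Put $V_1=V(H)\setminus X$ and $V_{j+1}=V_j\setminus b_j^\circ$. By (P2), $V_{J+1}$ is empty. Let $\mathcal H_j$ be the $B$-orthogonal complement of $\mathbb R^{V_{j+1}}$ in $\mathbb R^{V_j}$. These spaces decompose $\mathbb R^{V_1}$ orthogonally, and Lemma 6 applies to each of them.

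The sum of the resulting subspaces has codimension in $\mathbb R^{V(H)}$ at most
$$|X|+8JY/\rho=O(T\log^2n).$$
By Lemma 5, this is at most $D$ for a suitable $D$ of the stated form.

Write a vector in this sum as $x=\sum_ju_j$, so that $\sum_j\|u_j\|_B^2=\|x\|_B^2$. Then
$$\|x\|_B^2=\sum_j\langle P_jx,u_j\rangle_B+\sum_j\langle x,(I-P_j)u_j\rangle_B\le\Big(\sum_j\|P_jx\|_B^2\Big)^{1/2}\|x\|_B+\frac12\|x\|_B^2 .$$
Thus $\sum_j\|P_jx\|_B^2\ge\|x\|_B^2/4$, and the min-max principle finishes the proof. ∎

## 6 Total Cost on Separable Graphs

### 6.1 Removing the Slow Directions

We handle the exceptional directions by deflation (Nicolaides, 1987), using randomized subspace iteration (Halko et al., 2011). A dense basis would be too expensive to apply, so we keep it implicit, as in sketched preconditioning (Dereziński et al., 2025).

We need the following sparse embedding (Nelson and Nguyen, 2013; Cohen, 2016). For $D\le m\le n$, there is a random $m\times O(D\log n)$ matrix $\Omega$ whose rows are unit vectors with $O(\log n)$ non-zeros. For any fixed subspace of dimension at most $D$, with probability at least $1-n^{-3}$ every $v$ in it satisfies $\|\Omega^Tv\|\ge\|v\|/2$.

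**Lemma 8.** *Let $k^{-2}I\preceq B\preceq2I$ and $M\succeq0$ be $m\times m$ matrices, and let $\tau\in(0,1]$. Suppose that the eigenvalues of $MB$ lie in $[0,1]$ and at most $D$ of them are below $\tau$. Put $t=\lceil\tau^{-1}\ln(24kn)\rceil$ and*
$$Z=(I-MB)^t\Omega,\qquad S=Z^TBZ+\frac{I}{256k^2},$$
$$M'=\tfrac12(M+ZS^{-1}Z^T),\qquad W=\sum_{i=0}^{11t-1}(I-M'B)^iM' .$$
*With probability at least $1-n^{-3}$, we have $\frac12B^{-1}\preceq W\preceq B^{-1}$.*

**Proof.** Set $K=B^{1/2}MB^{1/2}$, $\tilde Z=(I-K)^tB^{1/2}\Omega$ and $Q=\tilde ZS^{-1}\tilde Z^T$. Then $0\preceq Q\preceq I$ and
$$u^T(I-Q)u=\min_\alpha\Big\{\|u-\tilde Z\alpha\|^2+\frac{\|\alpha\|^2}{256k^2}\Big\}. \tag{2}$$
Let $\mathcal S$ be the span of the eigenvectors of $K$ with eigenvalues below $\tau$. Let $\mathcal S_0\subseteq\mathcal S$ be the corresponding span for the threshold $1/(2t)$.

Assume that the embedding succeeds on $B^{1/2}\mathcal S$. Then $\|\Omega^TB^{1/2}v\|\ge\|v\|/(2k)$ for all $v\in\mathcal S$.

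A unit vector $u\in\mathcal S_0$ equals $(I-K)^tu'$ for some $u'\in\mathcal S_0$ with $\|u'\|\le2$. By the preceding singular value bound, there is an $\alpha$ with $\|\alpha\|\le4k$ such that the projection of $B^{1/2}\Omega\alpha$ onto $\mathcal S$ is $u'$. Since $\|\Omega\|\le\sqrt m$,
$$\|u-\tilde Z\alpha\|\le e^{-\tau t}\sqrt{2m}\cdot4k\le1/4 .$$
By (2), $u^T(I-Q)u\le1/8$.

Now write any $x$ as $u+v$, with $u\in\mathcal S_0$ and $v\perp\mathcal S_0$. We get
$$x^T(I-Q)x\le\tfrac14\|u\|^2+2\|v\|^2\le\tfrac14\|x\|^2+4t\,x^TKx .$$
Hence $Q+4tK\succeq\frac34I$, and the eigenvalues of $M'B$ lie in $[1/(11t),1]$. The claim follows because $W$ is symmetric and $WB=I-(I-M'B)^{11t}$. ∎

### 6.2 Cost with Marching

We apply Theorem 7 and Lemma 8 recursively, without forming or inverting any of the matrices $S$. Lemma 2 combines all these solves into one sparse system, to which we apply Lemma 1 once.

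**Theorem 9.** *Let $A$ satisfy $\kappa^{-1}I\preceq A\preceq I$ and have a $\gamma$-separable dependency graph. If $\kappa\le n^{1/\gamma}$, then a randomized algorithm finds an $\epsilon$-solution, with probability $1-O(1/n)$, using an expected*
$$n^{1+o(1)}\,\kappa^{\gamma/2}\log(1/\epsilon)$$
*operations. For larger $\kappa$ the bound is $n^{1-(1-\gamma)/(2\gamma)+o(1)}\sqrt\kappa\log(1/\epsilon)$. The algorithm does not need to be given separators.*

**Proof.** Put $\kappa_0=\min\{\kappa,n^{1/\gamma}\}$, $k=\lceil\kappa_0^{(1-\gamma)/2}\rceil$ and $p=2^{\lceil\sqrt{\log_2n}\rceil}$. Let $B=A+k^{-2}I$. Theorem 7 gives $D\le n^{o(1)}\kappa_0^{\gamma/2}$.

*The recursion.* Start with the components of $G$ as pieces. For each piece $C$, we define a matrix $W_C$ satisfying
$$\tfrac12B_{CC}^{-1}\preceq W_C\preceq B_{CC}^{-1}. \tag{3}$$
If $|C|\le D$, take $W_C=B_{CC}^{-1}$. It is represented by $B_{CC}$, with size $O(|C|)$ and width $D$.

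Otherwise apply Theorem 7 to $C$, and call the components of the $J$ blocks its children. Each child has size at most $|C|/p$, and their total size is at most $J|C|$.

Let $M$ be $1/J$ times the sum of the children's matrices, extended by zero. By (3) and Theorem 7, the eigenvalues of $MB_{CC}$ lie in $[0,1]$, and at most $D$ are below $1/(8J)$. Lemma 8, with a fresh $\Omega$, gives $W_C$.

The depth is $O(\sqrt{\log n})$, so all pieces together have size $nJ^{O(\sqrt{\log n})}=n^{1+o(1)}$. All embeddings therefore succeed with probability $1-O(1/n)$. Selecting the blocks costs $n^{1+o(1)}D$ in expectation. Let $W$ be the direct sum of the matrices for the components of $G$.

*The representation.* In Lemma 8 we have $t=O(\log^2n)$. A product with $S$ uses polylogarithmically many products with $M$, $B_{CC}$, $\Omega$ and $\Omega^T$. A product with $W_C$ uses polylogarithmically many such products and calls to $S^{-1}$. By Lemma 2,
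$$\mathrm{size}(W_C)\le\log^{O(1)}n\cdot\Big(|C|+\sum_{C'}\mathrm{size}(W_{C'})\Big),$$
$$\mathrm{width}(W_C)\le\max_{C'}\mathrm{width}(W_{C'})+O(D\log n),$$
where $C'$ ranges over the children. Thus $W$ has a representation $R$ of size $z=n^{1+o(1)}$ and width $w\le n^{o(1)}\kappa_0^{\gamma/2}$. It can be written down in $O(z)$ operations.

*The iteration.* Appendix B gives a $\delta>0$, computable in $O(\log^2n)$ operations, with
$$\|(R+\delta E)^{-1}-R^{-1}\|\le1/8 .$$
Let $\hat W$ be the symmetric part of $C_{\rm out}(R+\delta E)^{-1}C_{\rm in}$. Since $W\succeq I/4$, we have $\frac12W\preceq\hat W\preceq\frac32W$. Also, $A\preceq B\preceq(1+\kappa/k^2)A$. CG with preconditioner $\hat W$ therefore takes $O((1+\sqrt\kappa/k)\log(1/\epsilon))$ iterations.

Our choice of $\kappa_0$ ensures $w^2\le n^{1+o(1)}$. By Lemma 1, the setup costs $n^{1+o(1)}\kappa_0^{\gamma/2}$ and each iteration costs $n^{1+o(1)}$. Substituting $k$ proves both bounds. ∎

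### 6.3 Cost without Marching

Below the three-dimensional exponent $\gamma=2/3$, block selection gives a gain even with ordinary factorizations.

**Corollary 10.** *Let $1/2\le\gamma<2/3$, and suppose that separators can be found in nearly-linear time. With probability $1-O(1/n)$, we can find an $\epsilon$-solution in an expected $n^{1+o(1)}\kappa^{(3\gamma-1)/2}\log(1/\epsilon)$ operations. Every matrix that is factored has condition number polynomial in $n$ and $\kappa$.*

**Proof.** Take $k=\lceil\kappa^{(1-\gamma)/2}\rceil$, and stop the recursion at size $m_0=\max\{D,\sqrt\kappa\}$. If $\sqrt\kappa\ge n$, there is no recursion.

Factor each leaf by nested dissection. For $m$ vertices this costs $O(m^{3\gamma})$, followed by $O(m^{2\gamma}\log m)$ per solve (Lipton et al., 1979). At all other pieces, form and factor $S$.

Up to a factor $n^{o(1)}$, applying $W_C$ now costs $m_0^{2\gamma-1}+D^2/m_0$ per vertex. This is at most $n^{o(1)}\kappa^{\gamma-1/2}$. Forming $S$ takes $O(D\log n)$ products of comparable cost, and the factorizations cost $n^{o(1)}(m_0^{3\gamma-1}+D^3/m_0)$ per vertex. These setup costs and the $O(\kappa^{\gamma/2}\log(1/\epsilon))$ iterations all fit the stated bound.

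Finally, $k^{-2}I\preceq B_{CC}\preceq2I$ and $(256k^2)^{-1}I\preceq S\preceq3nI$. ∎

## 7 Discussion

The main question left open is whether CG can be beaten on three-dimensional grids with polylogarithmic precision. Corollary 10 loses its advantage exactly at $\gamma=2/3$, and marching passes this threshold only through exact cancellation of large numbers. Kelner (2026) recently matched the arithmetic cost of running CG to termination in the bit model, up to logarithmic factors. We do not know whether a comparable result holds here.

We have not shown that the exponent $\gamma/2$ is optimal. The factor $n^{o(1)}$ in Theorem 9 comes from the recursion and can outweigh the gain when $\kappa$ is subpolynomial in $n$. Theorem 4 has no such factor. Our methods give no gain on expanders, and we have not run numerical experiments.

The results apply to each Newton system of a smooth, strongly convex objective with a separable dependency graph. Non-smooth terms are harder to handle, because a change in the active set invalidates the setup. It would be interesting to combine these updates with bounds on the time needed to identify the active set.

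## Appendix A. Number of Stretching Steps

We prove the bound on $T$ in Lemma 5. Sampling paths from a low-congestion flow to certify large treewidth follows Grohe and Marx (2009). The exponent $\gamma/(1-\gamma)$ also appears in Dvořák's (2021) bound on the density of shallow minors.

Suppose that $T\ge4p$ trees have been grown. A vertex enters a tree only when its length is at most $r$, so loads never exceed $\Lambda=\log_2r+2=O(\log n)$. Each tree adds more than $1/p$ to the load of its root. Hence $T\le pm\Lambda$ and $\log T=O(\log n)$.

**Sampling paths.** Call a vertex *popular* if it belongs to at least $T/(2p)$ trees. Every tree has more than $m/p$ vertices, so at least $m/(2p)$ vertices are popular.

Set $\Delta=1+2\lceil\log_2(8Tm)\rceil=O(\log n)$. Independently for $i=1,\dots,T$, choose a uniformly random popular vertex $u_i$. Then choose $\Delta$ independent uniform indices of trees containing $u_i$. Let $C_i$ be the union of the paths from $u_i$ to the roots of these trees. It is connected and has at most $\Delta r$ vertices.

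**Congestion.** One sampled path contains a given vertex $v$ with probability at most
$$\frac{2p}{m}\cdot\frac{2p}{T}\cdot m\,\mathrm{load}(v)\le\frac{4p^2\Lambda}{T}.$$
The sets $C_i$ are independent. A Chernoff bound and a union bound show that, with probability at least $3/4$, every vertex belongs to at most $8p^2\Lambda\Delta$ of them.

**Connectivity.** Fix a partition of the $T$ tree indices into parts of size at most $T/(4p)$. Call $i$ *confined* if its $\Delta$ sampled indices lie in one part. Since $u_i$ is popular, this has probability at most $2^{-(\Delta-1)}$.

There are at most $T^T$ partitions. The probability that one of them confines at least $T/2$ values of $i$ is therefore at most
$$T^T\,2^T\,2^{-(\Delta-1)T/2}\le1/4 .$$
Fix an outcome in which this does not happen and the congestion bound holds.

**Applying separability.** The sets $C_i$ and all the roots induce a subgraph with at most $2T\Delta r$ vertices. It has a tree decomposition with bags of size $O((T\Delta r)^\gamma)$. Weight each vertex by the number of trees rooted there.

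Root the decomposition. Repeatedly delete a lowest bag whose subtree holds remaining weight above $T/(4p)$, and set the vertices of that subtree aside. This deletes a set $X'$ consisting of at most $4p$ bags, and leaves components of weight at most $T/(4p)$.

Partition the tree indices by the component containing their root, using singletons for roots in $X'$. If $C_i$ avoids $X'$, then $i$ is confined. Thus at least $T/2$ of the sets $C_i$ meet $X'$, and
$$T/2\le8p^2\Lambda\Delta\,|X'|=O\big(p^3\Lambda\Delta(T\Delta r)^\gamma\big).$$
Since $r=O(k\log^2n)$, this gives $T\le(p\log n)^{O(1)}k^{\gamma/(1-\gamma)}$. ∎

## Appendix B. Choosing the Perturbation

A crude bound on $\|R^{-1}\|$ suffices for Theorem 9. Every matrix built through Lemma 2 has order at most $z$ and entries bounded by a polynomial in $n$. Every inverted matrix $S$ satisfies $\|S^{-1}\|\le256k^2$, and the leaves satisfy $\|B_{CC}^{-1}\|\le k^2$.

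Suppose that the constituent representations have inverses of norm at most $\Gamma\ge n$.

- In Lemma 2(a), write the new matrix as $R_0+R_1$, with $R_0$ block diagonal and $R_1$ strictly block lower triangular. Its inverse is $\sum_{i<z}(-R_0^{-1}R_1)^iR_0^{-1}$, which has norm at most $\Gamma^{O(z)}$.
- In Lemma 2(b), block elimination bounds the norm of the inverse by $\Gamma^{O(1)}$.

Each level of the recursion nests a constant number of these constructions. The final matrix therefore satisfies $\|R^{-1}\|\le\Gamma$ for a $\Gamma$ with
$$\log\log\Gamma=O(\sqrt{\log n}\,\log z)=O(\log^2n).$$
Squaring $1/2$ a total of $O(\log^2n)$ times gives $0<\delta\le1/(16\Gamma^2)$. Then $R+\delta E$ is invertible, and
$$\|(R+\delta E)^{-1}-R^{-1}\|\le2\delta\Gamma^2\le1/8 .$$
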